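# Which Divergences Can a Class Be Learned Under? The Possible Learnability Regions of Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust learning minimizes the worst expected loss over a divergence ball, which has an order $k$ and a radius. Zhou and Liu (2026) show that vanishing Rademacher complexity suffices for learning at all Cressie-Read orders and radii at once, with a rate bound that improves with $k$. We ask how much of this picture extends to arbitrary bounded loss classes. We study distribution-free learning by possibly randomized learners that return a member of the class, and determine exactly which sets of orders and radii can be the learnable ones. Learnability always passes to smaller radii, so each order $k\in[1,\infty]$ has a critical Rényi radius. This radius is upper semicontinuous in $k$, and once infinite it stays infinite at larger orders. There is no other restriction. For every such function we construct a class on which robust empirical risk minimization succeeds up to the critical radius and every learner fails beyond it. At a fixed Cressie-Read radius, the learnable orders can therefore be any closed subset of $(1,\infty)$. Even when the Rademacher complexity vanishes, the exponent of the minimax rate can be any positive upper semicontinuous function of $k$ bounded by $\min\{1/2,1-1/k\}$.

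## 1 Introduction

A model deployed under distributional shift should do well on every distribution close to its training distribution. Distributionally Robust Learning (DRL) makes this precise once the user has chosen a divergence and a radius. We study how these two choices affect the possibility of learning.

Let $\mathcal Z$ be an instance space, $P$ a distribution on it, and $\mathcal H$ a nonempty class of measurable loss functions $h:\mathcal Z\to[0,1]$. The *robust risk* is

$$R_{k,\tau}(P,h):=\sup\{\mathbb E_Q h: D_k(Q\|P)\le\tau\},\qquad (k,\tau)\in\Theta:=[1,\infty]\times[0,\infty), \tag{1}$$

where $D_k$ is the Rényi divergence. The orders $k=1,2,\infty$ give Kullback-Leibler (KL) balls, $\chi^2$ balls and conditional value-at-risk (CVaR). The radius $\tau=0$ gives the average loss. For $1<k<\infty$, the Cressie-Read ball of radius $\rho$ is the ball in (1) with

$$\tau=\tau_\rho(k):=\frac{\log(1+k(k-1)\rho)}{k-1}.$$

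A *robust ERM* is a minimizer of $R_{k,\tau}(P_n,\cdot)$ over $\mathcal H$, where $P_n$ is the empirical distribution of $n$ independent draws from $P$. We write $k_*=k/(k-1)$, with $\infty_*=1$.

Zhou and Liu (2026, Theorem 10) bound the excess risk of the robust ERM through Rademacher complexity. With a finite entropy integral, their bound is $O(n^{-1/(2k_*)})$. Two features stand out: one condition on $\mathcal H$ covers all orders and radii, and larger orders appear easier. For binary classification, both features survive in the nearly tight bounds of Aigner-Horev, Rosenberg, and Weiss (2026).

For general losses, uniform convergence is not necessary for learning (Shalev-Shwartz et al. 2010). One might hope to replace the Rademacher condition by a necessary and sufficient one that keeps both features. We find exactly how far this can go.

**A scenario where a smaller ball is harder.** We construct a class on which the $\chi^2$ robust ERM has expected excess risk $O(n^{-1/2})$ at every radius $\tau\le100$. At every other order, and every positive radius however small, the minimax excess risk of the same class stays bounded away from zero. This includes the orders $k>2$, whose balls lie inside the $\chi^2$ ball of the same Rényi radius.

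Our contributions are as follows.

- We prove the implications that hold for every class (Theorem 4). The learnable pairs form a closed set. Learnability passes to smaller radii. Learnability at *all* radii of one order passes to all larger orders.
- We prove that there are no other implications, by constructing a class for every region these rules allow (Theorem 8). The lower bounds hold for all learners, and the robust ERM attains the upper bounds.
- We show that, at a fixed Cressie-Read radius, a class with vanishing Rademacher complexity can have any positive upper semicontinuous rate exponent $a(k)\le1/\max\{k_*,2\}$ (Theorem 13).

All guarantees and lower bounds concern the worst case over $P$. As in Zhou and Liu (2026), the output must belong to $\mathcal H$. Our examples are not convex, and we make no claim about procedures that output other functions.

## 2 Preliminaries

A *learner* maps a sample, possibly with internal randomness, to some $\hat h\in\mathcal H$. We assume that $\hat h(z)$ is jointly measurable in $z$, the sample and the randomness. The *minimax excess risk* and the *learnability region* are

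$$\mathcal E_n(k,\tau):=\inf_{\hat h}\sup_P\Big\{\mathbb E\,R_{k,\tau}(P,\hat h)-\inf_{h\in\mathcal H}R_{k,\tau}(P,h)\Big\},\qquad \mathcal L(\mathcal H):=\{(k,\tau):\mathcal E_n(k,\tau)\to0\}.$$

It is convenient to absorb the radius into the center of the ball. For a finite measure $\mu$ and a probability measure $Q\ll\mu$, put

$$D_k(Q\|\mu):=\frac1{k-1}\log\mathbb E_Q\Big[\Big(\frac{dQ}{d\mu}\Big)^{k-1}\Big].$$

At the endpoints, $D_1:=\mathbb E_Q\log(dQ/d\mu)$ and $D_\infty:=\log\operatorname{ess\,sup}dQ/d\mu$. If $Q\not\ll\mu$, the divergence is $+\infty$. For total mass $|\mu|\ge1$, define

$$\mathcal U_k(\mu):=\{Q:D_k(Q\|\mu)\le0\},\qquad V_k(\mu,h):=\sup_{Q\in\mathcal U_k(\mu)}\mathbb E_Qh.$$

Then $R_{k,\tau}(P,h)=V_k(e^\tau P,h)$. We use this notation for all bounded $h$.

The ball $\mathcal U_k(\mu)$ is convex, grows with $\mu$ and shrinks with $k$. The risk is monotone and positively homogeneous in $h$, and commutes with adding constants. By data processing (van Erven and Harremoës 2014),

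$$R_{k,\tau}(P,g\circ\pi)=R_{k,\tau}(\pi_\#P,g), \tag{2}$$

where $\pi_\#P$ is the law of a measurable map $\pi$ under $P$.

**Lemma 1** (Duchi and Namkoong 2021; Rockafellar and Uryasev 2000 for $k=\infty$)**.** *For $k\in(1,\infty]$, $|\mu|\ge1$ and bounded $h$,*

$$V_k(\mu,h)=\inf_{\eta\in\mathbb R}\big\{\eta+\|(h-\eta)_+\|_{L^{k_*}(\mu)}\big\}. \tag{3}$$

The boundary case $|\mu|=1$ follows from Jensen's inequality and the limit $\eta\to-\infty$. We give $[1,\infty]$ the metric $|1/k-1/k'|$.

**Lemma 2.**

*(a) On a finite space, $(k,\mu)\mapsto\mathcal U_k(\mu)$ is continuous in the Hausdorff metric on $[1,\infty]\times\{|\mu|\ge1\}$.*

*(b) On any space, and for $\tau$ in a bounded interval, the maps $(k,\tau,P)\mapsto R_{k,\tau}(P,h)$ with $0\le h\le1$ are uniformly equicontinuous. Here distributions carry the total variation metric.*

*(c) For each $(k,\tau)$, we have $\mathbb E|R_{k,\tau}(P_n,h)-R_{k,\tau}(P,h)|\to0$, uniformly over $P$ and $0\le h\le1$.*

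## 3 Learnability Regions for DRL

In §3.1 we derive the constraints on $\mathcal L(\mathcal H)$. In §3.2 we show that they are complete, and in §3.3 we turn to rates. The lemmas and Proposition 12 are proved in the Appendix.

**Definition 3.** A *profile* is an upper semicontinuous function $\tau^\star:[1,\infty]\to[0,\infty]$ such that $\tau^\star(k)=\infty$ implies $\tau^\star(k')=\infty$ for all $k'>k$. A set is *admissible* if it equals $\{(k,\tau)\in\Theta:\tau\le\tau^\star(k)\}$ for some profile.

### 3.1 Implications That Hold for Every Class

**Theorem 4.** *For every class $\mathcal H$ of $[0,1]$-valued losses, $\mathcal L(\mathcal H)$ is empty or admissible.*

**Remark 5.** In particular, robust learnability at any one pair $(k,\tau)$ implies learnability of the average loss. Monotonicity in the radius does not follow from inclusion of the balls. The balls are also nested in $k$, where monotonicity fails.

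The proof moves the center of the larger ball until it touches the smaller one in the direction of a good hypothesis. Let $u:\mathcal Z\to[0,1]$ take finitely many values. We say that $(k,\mu)$ *$\varepsilon$-encloses* $(k_0,\mu_0)$ *at* $u$ if $d\mu/d\mu_0$ exists and is a function of $u$, and

$$V_{k_0}(\mu_0,g)\le V_k(\mu,g)\ \text{ for all bounded }g,\qquad V_k(\mu,u)\le V_{k_0}(\mu_0,u)+\varepsilon. \tag{4}$$

Write $(k,\tau)\succeq_\varepsilon(k_0,\tau_0)$ if, for every $\mu_0$ of mass $e^{\tau_0}$ and every such $u$, this can be achieved with $|\mu|=e^\tau$.

**Lemma 6.**

*(a) If $0\le\tau_0\le\tau$, then $(k,\tau)\succeq_0(k,\tau_0)$.*

*(b) If $1\le k<k_0\le\infty$, $\tau_0>0$ and $\varepsilon\in(0,1)$, then $(k,\tau)\succeq_\varepsilon(k_0,\tau_0)$ for some finite $\tau$.*

The new center depends on an unknown hypothesis. The next lemma removes this difficulty by trying all subsamples, a device used by Hopkins et al. (2024).

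**Lemma 7.** *Suppose that for every $\varepsilon\in(0,1)$ some $(k,\tau)\in\mathcal L(\mathcal H)$ satisfies $(k,\tau)\succeq_\varepsilon(k_0,\tau_0)$. Then $(k_0,\tau_0)\in\mathcal L(\mathcal H)$.*

*Proof of Theorem 4.* By Lemma 2(b), the functions $\mathcal E_n$ are equicontinuous, so $\mathcal L(\mathcal H)$ is closed. By Lemmas 6(a) and 7, it is stable under decreasing $\tau$. All orders coincide at $\tau=0$, so a nonempty region contains $[1,\infty]\times\{0\}$. It is therefore the region under an upper semicontinuous function $\tau^\star\ge0$. If $\tau^\star(k)=\infty$, Lemmas 6(b) and 7 give $\tau^\star(k_0)=\infty$ for every $k_0>k$. □

### 3.2 Matching Lower Bounds

**Theorem 8.** *For every admissible set $A$ there is a countable class $\mathcal H$ of $[0,1]$-valued losses on a countable space with $\mathcal L(\mathcal H)=A$. More precisely:*

*(a) If $(k,\tau)\in A$, the expected excess risk of every robust ERM tends to zero uniformly in $P$. For $k>1$ it is at most $C_{k,\tau}\,n^{-1/\max\{k_*,2\}}$.*

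*(b) If $(k,\tau)\notin A$, then $\inf_n\mathcal E_n(k,\tau)>0$.*

A countable space can be identified with the discrete set $\{1,1/2,1/3,\dots\}$. These classes therefore satisfy Assumptions 5 and 6 of Zhou and Liu (2026), which ask for a bounded domain and bounded upper semicontinuous losses.

The main step is a geometric converse to Lemma 6. For a finite set $\Omega$, let $\mathcal K_A(\Omega)$ be the Hausdorff closure of the family of balls $\mathcal U_k(\mu)$ on $\Omega$ with $(k,\log|\mu|)\in A$. This is a compact family of convex sets.

**Lemma 9** (Rigidity)**.** *Let $A$ be admissible and $(k_0,\tau_0)\notin A$. There are a finite set $\Omega$, an event $E\subset\Omega$ and a ball $U_0=\mathcal U_{k_0}(\mu_0)$ with $|\mu_0|=e^{\tau_0}$ such that every $U\in\mathcal K_A(\Omega)$ containing $U_0$ satisfies*

$$\max_{Q\in U}Q(E)>\max_{Q\in U_0}Q(E).$$

Separation and compactness turn this into a finite decision problem. It contains a loss $f$ that can be optimal near $(k_0,\tau_0)$, but is never close to optimal for parameters in $A$.

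**Lemma 10.** *Let $A$ be admissible and $(k_0,\tau_0)\notin A$. There are a finite set $\Omega$, a distribution $P_0$ on $\Omega$, a function $f:\Omega\cup\{*\}\to[-1,1]$, a finite family $\mathcal G\ni0$ of such functions, a number $\theta\in(0,1)$ and an open neighborhood $W$ of $(k_0,\tau_0)$ such that:*

*(a) $f(*)\ge0$, and $g(*)=0$ for all $g\in\mathcal G$;*

*(b) $R_{k,\tau}(P_0,f)<\min_{g\in\mathcal G}R_{k,\tau}(P_0,g)$ for all $(k,\tau)\in W$;*

*(c) $R_{k,\tau}(P,f)\ge\min_{g\in\mathcal G}R_{k,\tau}(P,g)+2\theta$ for all $(k,\tau)\in A$ and all $P$ on $\Omega\cup\{*\}$.*

We call such a tuple a *switch* for $A$.

**Remark 11.** Part (c) covers every distribution, including empirical ones. Thus the robust ERM ignores small perturbations of $f$ throughout $A$, however complex they are. On $W$, a learner is forced to choose among them.

**The construction.** Take a sequence of switches $(\Omega_j,P_{0,j},f_j,\mathcal G_j,\theta_j,W_j)$ for admissible sets $A_j$, together with exponents $a_j\in[0,1)$. Set

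$$\mathcal Z:=\bigsqcup_{j\ge1}\Omega_j\times\mathbb N,\qquad b_j:=\frac{2^{-j-2}}{|\Omega_j|+1}.$$

Let $\pi_j$ be the first coordinate on $\Omega_j\times\mathbb N$, and let it equal $*$ elsewhere. For $l\in\{1,2,4,\dots\}$, let $I_l:=\{2l,\dots,4l-1\}$. These blocks are disjoint. The class $\mathcal H$ consists of the *easy* hypotheses $\frac12+b_j\,g\circ\pi_j$ with $g\in\mathcal G_j$, and the *hard* hypotheses

$$h_{j,l,S}:=\tfrac12+b_j\big(f_j\circ\pi_j-\theta_j\,l^{-a_j}\,\mathbb 1_{\Omega_j\times S}\big),\qquad S\subset I_l,\ |S|=l. \tag{5}$$

All of them take values in $[0,1]$. Those with index $j$ are at least $1/2$ outside the $j$th component.

**Proposition 12.** *Fix $(k,\tau)$ and let $J:=\{j:(k,\tau)\notin A_j\}$. For $k>1$, let $q:=\max\{k_*,2\}$. For the class above, a robust ERM exists on every sample, and the following hold.*

*(a) If $(k,\tau)\in W_j$, then $\mathcal E_n(k,\tau)\ge\frac14b_j\theta_j(8n)^{-a_j}$.*

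*(b) If $J=\emptyset$, the expected excess risk of every robust ERM tends to zero uniformly in $P$. For $k>1$ it is at most $C_{k,\tau}n^{-1/q}$.*

*(c) If $k>1$, $0<a\le1/q$ and $a_j\ge a$ for all $j\in J$, that risk is at most $C_{k,\tau}n^{-a}\log(2n)$.*

*Proof of Theorem 8.* If $A=\Theta$, take a single hypothesis. Otherwise, choose a switch for $A$ at each point of $\Theta\setminus A$. Countably many of their neighborhoods cover $\Theta\setminus A$. Use these switches with $A_j=A$ and $a_j=0$, and apply parts (a) and (b) of Proposition 12. □

### 3.3 Excess Risk Rates

The order can have an equally irregular effect on classes that are learnable everywhere.

**Theorem 13.** *Fix $\rho>0$. Let $a:(1,\infty)\to(0,1/2]$ be upper semicontinuous, with $a(k)\le1/\max\{k_*,2\}$. There is a countable class of $[0,1]$-valued losses, totally bounded in the uniform norm, such that for every $k\in(1,\infty)$,*

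$$\mathcal E_n(k,\tau_\rho(k))=n^{-a(k)+o(1)}.$$

*Every robust ERM has expected excess risk $O(n^{-a(k)}\log n)$, uniformly in $P$.*

*Proof.* The function $\tau_\rho$ is positive and continuous, with limits $\rho$ at $1$ and $0$ at $\infty$. Hence $\bar\tau:=\sup_k\tau_\rho(k)$ is finite. For rational $s\in(0,1)$, let $F_s$ be the closure of $\{k:a(k)\ge s\}$ in $[1,\infty]$. Let $A^s$ be the admissible set with profile $\bar\tau\mathbb 1_{F_s}$. By upper semicontinuity, for $1<k<\infty$,

$$(k,\tau_\rho(k))\notin A^s\iff s>a(k).$$

For each $s$, cover $\Theta\setminus A^s$ by the neighborhoods of countably many switches for $A^s$, and give these switches the exponent $s$. Use all of them in (5). The class is totally bounded, since $b_j\to0$ and every $a_j$ is positive.

Proposition 12(a) gives a lower bound $\Omega(n^{-s})$ for every rational $s\in(a(k),1)$. Every $j\in J$ has $a_j>a(k)$, so Proposition 12(c) gives the upper bound. □

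**Remark 14.** Total boundedness makes the Rademacher complexity vanish uniformly in $P$, so Theorem 10 of Zhou and Liu (2026) proves consistency for these classes. We do not claim that their entropy integrals are finite. Theorem 13 therefore neither contradicts nor proves tightness of the explicit rate that Zhou and Liu derive under that further condition.

## 4 Example Regions

### 4.1 A Fixed Cressie-Read Radius

**Corollary 15.** *Fix $\rho>0$. A set $F\subset(1,\infty)$ is the set of orders at which some $[0,1]$-valued class is learnable at Cressie-Read radius $\rho$ if and only if $F$ is closed in $(1,\infty)$.*

*Proof.* Necessity follows from Theorem 4 and continuity of $\tau_\rho$. For sufficiency, apply Theorem 8 to the profile $\bar\tau\mathbb 1_{\bar F}$, where $\bar F$ is the closure in $[1,\infty]$. □

For instance, the learnable orders can be a single point, the primes or a Cantor set.

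### 4.2 KL, $\chi^2$ and CVaR

**Corollary 16.** *Any three finite nonnegative numbers are the critical Rényi radii of a single class for KL, $\chi^2$ and CVaR. A class learnable at all KL radii is learnable on all of $\Theta$. For each $k_1\in(1,\infty]$, some class is learnable at all radii when $k\ge k_1$, and at no positive radius when $k<k_1$.*

*Proof.* A finite nonnegative function supported on $\{1,2,\infty\}$ is a profile. So is the function equal to $\infty$ on $[k_1,\infty]$ and to $0$ elsewhere. Theorem 8 gives the first and third claims, and Theorem 4 gives the second. □

The scenario in the introduction is the profile $100\cdot\mathbb 1_{\{2\}}$.

### 4.3 Prescribed Decay Rates

Taking $a(k)=1/(2k_*)$ in Theorem 13 gives one class whose minimax rate is $n^{-1/(2k_*)+o(1)}$ at every order. Taking $a(k)=\min\{1/k,1/k_*\}$ gives the rate $n^{-1/k+o(1)}$ for $k\ge2$, which becomes strictly slower as the order grows.

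## 5 Related Work

Duchi and Namkoong (2021) identify the exponent $1/\max\{k_*,2\}$ for Cressie-Read risks, with covering number upper bounds and worst-case lower bounds. Li (2026) studies estimation of the robust risk of one loss under general divergences. Lee, Park, and Shin (2020) give Rademacher bounds for risks that include CVaR, and Zhou and Liu (2026) give them for Cressie-Read balls. These lower bounds concern the hardest problem for a given divergence, and these learning guarantees rely on uniform convergence. We instead fix one class and vary the divergence.

For the $0$-$1$ loss, robust risk is a monotone function of the error rate (Hu et al. 2018). Zhou and Liu (2023) bound the resulting sample complexity for $\chi^2$ balls. Aigner-Horev, Rosenberg, and Weiss (2026) determine it for every $k>1$, up to logarithms. There the VC dimension governs all orders and radii, so our separations do not occur.

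Several of our tools have precedents. Hiding a complex class behind a dominating hypothesis is a classical way to obtain learning without uniform convergence (Vapnik 1995; Shalev-Shwartz et al. 2010). Our switches make this domination depend on the order and radius. Hidden-subset lower bounds for proper learners appear in Daniely and Shalev-Shwartz (2014) and, for adversarial perturbations, in Montasser, Hanneke, and Srebro (2019). The subsampling and validation step follows Hopkins et al. (2024). Enclosure is an analogue of one convex body sliding freely inside another (Schneider 2014). To our knowledge, the characterization in Theorems 4 and 8 and the rates in Theorem 13 are new.

## 6 Conclusion

We have characterized the possible learnability regions of bounded loss classes under Rényi and Cressie-Read balls, for distribution-free learners that output a member of the class. The Rademacher condition cannot be sharpened to a necessary and sufficient condition that is independent of the order, or of the radius. Decreasing the radius always preserves learnability, while an arbitrarily small change of order can destroy it.

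## Appendix

### A.1 Proof of Lemma 2

(a) Let $(k_i,\mu_i)\to(k,\mu)$. Suppose that $Q_i\in\mathcal U_{k_i}(\mu_i)$ converges to $Q$ along a subsequence. The divergence is nondecreasing in its order and lower semicontinuous in its two arguments. Hence $D_{k'}(Q\|\mu)\le0$ for $k'=1$ and for all $1\le k'<k$. If $k>1$, let $k'\uparrow k$. In either case, $Q\in\mathcal U_k(\mu)$.

Conversely, let $Q\in\mathcal U_k(\mu)$. If $|\mu|=1$, then $Q=\mu$ is the limit of $\mu_i/|\mu_i|\in\mathcal U_{k_i}(\mu_i)$. If $|\mu|>1$, put $Q_t=(1-t)Q+t\mu/|\mu|$ for $0<t<1$. Convexity of $D_1$, $e^{(k-1)D_k}$ or $e^{D_\infty}$, as appropriate, gives $D_k(Q_t\|\mu)<0$. Since $Q_t\ll\mu$, continuity of power means gives $D_{k_i}(Q_t\|\mu_i)\to D_k(Q_t\|\mu)$. Thus $Q_t\in\mathcal U_{k_i}(\mu_i)$ for large $i$, and we let $t\downarrow0$. The simplex is compact, so these two facts imply Hausdorff convergence.

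(b), (c) Round $h$ down to a multiple of $\varepsilon$. This changes each risk by at most $\varepsilon$. By (2), the rounded risk is a fixed function of $k$, $\tau$ and a distribution on a fixed finite grid. By (a) and compactness, this function is uniformly continuous for bounded $\tau$. Part (b) follows because taking laws does not increase total variation. Part (c) follows because empirical distributions on a finite grid converge in mean total variation, uniformly over the sampling distribution. □

### A.2 Proof of Lemma 6

Write $\mu_0=e^{\tau_0}P$, and ignore values of $u$ of probability zero.

(a) We may assume $\tau>\tau_0$. If $u$ is constant, take $\mu=e^\tau P$. Otherwise, put $v=\min u$ and $r=V_k(\mu_0,u)$, so that $r\ge\mathbb E_Pu>v$.

*Case $k=1$.* For $\lambda\ge0$, let $d\mu=e^{\lambda(r-u)}d\mu_0$. Then

$$D_1(Q\|\mu)=D_1(Q\|\mu_0)+\lambda(\mathbb E_Qu-r).$$

Both terms are nonpositive when $Q\in\mathcal U_1(\mu_0)$. When $\mathbb E_Qu>r$, the first is positive and the second is nonnegative. This proves (4) with $\varepsilon=0$. The mass $|\mu|$ is continuous in $\lambda$, starts at $e^{\tau_0}$ and tends to infinity. It therefore takes the value $e^\tau$.

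*Case $k>1$, where (3) for $(\mu_0,u)$ has a minimizer $\eta_0\ge v$.* Scale up $\mu_0$ on $\{u=v\}$ until the total mass is $e^\tau$. The ball grows, and the dual objective of $u$ at $\eta_0$ is unchanged. This proves (4). This case always applies when $k=\infty$, since the dual objective then has slope $1-|\mu_0|\le0$ on $(-\infty,v)$.

*The remaining case.* Here $1<k<\infty$. Suppose first that $\tau_0>0$. The dual objective is coercive, so it has a minimizer $\eta_0<v$. For $\eta<v$, define $w_\eta=(u-\eta)/(r-\eta)>0$. Stationarity at $\eta_0$ shows that $dQ=w_{\eta_0}^{k_*-1}d\mu_0$ is a probability measure. The identity $\|u-\eta_0\|_{L^{k_*}(\mu_0)}=r-\eta_0$ gives $\mathbb E_Qu=r$. Hence $\mathbb E_Qw_\eta=1$ for every $\eta<v$.

For $\eta\in[\eta_0,v)$, put $d\mu_\eta=w_\eta^{1-k_*}dQ$, so that $\mu_{\eta_0}=\mu_0$. Since $(k-1)(k_*-1)=1$, a probability measure $dQ'=L\,dQ$ satisfies

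$$Q'\in\mathcal U_k(\mu_\eta)\iff\mathbb E_Q[w_\eta L^k]\le1. \tag{6}$$

We have $w_{\eta_0}=tw_\eta+1-t$ with $t=(r-\eta)/(r-\eta_0)\in(0,1]$. We also have $\mathbb E_QL^k\ge1$. So (6) gives $\mathcal U_k(\mu_0)\subset\mathcal U_k(\mu_\eta)$.

Jensen's inequality for the probability measure $w_\eta\,dQ$ shows that every $Q'\in\mathcal U_k(\mu_\eta)$ has $\mathbb E_Q[w_\eta L]\le1$. Equivalently, $\mathbb E_{Q'}u\le r$. This proves (4). The mass $|\mu_\eta|$ is continuous and tends to infinity as $\eta\uparrow v$, so it takes the value $e^\tau$.

If $\tau_0=0$, use the same formulas with $Q=P$ and $\eta\in(-\infty,v)$. The original ball is $\{Q\}$, which lies in $\mathcal U_k(\mu_\eta)$ by (6). The mass $|\mu_\eta|$ tends to $1$ as $\eta\to-\infty$, and the rest is unchanged.

(b) Put $r=V_{k_0}(\mu_0,u)$. It suffices to obtain (4) with $1\le|\mu|\le e^\tau$, for some $\tau$ independent of $P$ and $u$. Part (a) then raises the mass to exactly $e^\tau$.

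If $k=1$, let $\lambda=\tau_0/\varepsilon$ and $d\mu=e^{\lambda(r+\varepsilon-u)}dP$. Then

$$D_1(Q\|\mu)=D_1(Q\|P)+\lambda(\mathbb E_Qu-r-\varepsilon).$$

This is nonpositive on $\mathcal U_{k_0}(\mu_0)$ and positive when $\mathbb E_Qu>r+\varepsilon$, which gives (4). The ball is nonempty, so $|\mu|\ge1$. Also $|\mu|\le e^{2\lambda}$.

If $k>1$, put $p=k_*$ and $p_0=(k_0)_*<p$. Let $\eta_0$ minimize (3) for $(k_0,\mu_0,u)$, and define

$$s=(u-\eta_0)_++\varepsilon e^{-\tau_0},\qquad \bar s=s/\|s\|_{L^{p_0}(\mu_0)},\qquad d\mu=\bar s^{\,p_0-p}d\mu_0.$$

For bounded $G\ge0$, compare the $L^{p_0}$ and $L^p$ norms of $G/\bar s$ under the probability measure $\bar s^{\,p_0}d\mu_0$. This gives

$$\|G\|_{L^{p_0}(\mu_0)}\le\|G\|_{L^p(\mu)},$$

with equality at $G=s$. Taking $G=1$ shows that $|\mu|\ge1$. Taking $G=(g-\eta)_+$ in (3) gives the first part of (4). For the second part,

$$V_k(\mu,u)\le\eta_0+\|s\|_{L^p(\mu)}=\eta_0+\|s\|_{L^{p_0}(\mu_0)}\le r+\varepsilon.$$

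Finally, $s\ge\varepsilon e^{-\tau_0}$ and $\max s-\min s\le1$. Hence $1/\bar s\le e^{\tau_0}(1+e^{\tau_0}/\varepsilon)$, which bounds $|\mu|$ uniformly. □

### A.3 Proof of Lemma 7

Fix $\varepsilon$ and the corresponding $(k,\tau)$. Abbreviate $R^0=R_{k_0,\tau_0}$ and $R=R_{k,\tau}$. Let $\mathcal A$ be a learner whose expected excess $R$-risk on $n_1$ examples is at most $\varepsilon$ under every distribution. By Lemma 2(b), choose $\beta>0$ with $(1+1/\varepsilon)\beta<1$ such that a total variation change of at most $(1+1/\varepsilon)\beta$ changes $R^0$ by at most $\varepsilon$.

The new learner draws $n_2$ examples and runs $\mathcal A$ on every subsequence of length $n_1$. It returns the candidate with the least empirical $R^0$-risk on $n_3$ fresh examples. Choose $n_2$ so that a $\mathrm{Binomial}(n_2,\beta)$ variable is at least $n_1$ with probability at least $1-\varepsilon$. By Lemma 2(c) and a union bound, choose $n_3$ so that all the risk estimates are $\varepsilon$-accurate with probability at least $1-\varepsilon$. None of these choices depends on $P$.

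For the analysis, let $h^*$ be $\varepsilon$-optimal for $R^0(P,\cdot)$. Let $u$ be $h^*$ rounded down to multiples of $\varepsilon$. Let $\bar P$ be $P$ conditioned on the union of the level sets of $u$ that have probability at least $\beta$. Its total variation distance from $P$ is at most $(1+1/\varepsilon)\beta$.

Choose $P'$ so that $(k,e^\tau P')$ $\varepsilon$-encloses $(k_0,e^{\tau_0}\bar P)$ at $u$. Then

$$R^0(\bar P,h^*)\ge R^0(\bar P,u)\ge R(P',u)-\varepsilon\ge R(P',h^*)-2\varepsilon.$$

Consequently, every $g\in\mathcal H$ satisfies

$$R^0(P,g)-\inf_hR^0(P,h)\le R^0(\bar P,g)-R^0(\bar P,h^*)+3\varepsilon\le R(P',g)-\inf_hR(P',h)+5\varepsilon. \tag{7}$$

The density $dP'/dP$ is constant on each level set of $u$, and vanishes on those of probability less than $\beta$. It is therefore at most $1/\beta$, and $P=\beta P'+(1-\beta)P''$ for some distribution $P''$.

Generate the data from this mixture. The first $n_1$ draws from its first component form an independent sample from $P'$. By (7), the output of $\mathcal A$ on them has expected excess $R^0$-risk at most $6\varepsilon$. This output is a candidate except with probability $\varepsilon$. Validation loses at most $2\varepsilon$, except with probability $\varepsilon$. The total expected excess risk is at most $10\varepsilon$. □

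### A.4 Proof of Lemma 9

Let $\tau^\star$ be the profile of $A$, and put $m=e^{\tau_0}>1$. By upper semicontinuity, there are $\delta>0$ and an interval $[k_-,k_+]\ni k_0$ on which $\tau^\star\le\tau_0-\delta$. We take $1<k_-<k_0$ unless $k_0=1$, and $k_0<k_+<\infty$ unless $k_0=\infty$. Since $\tau^\star(k_0)<\infty$, the profile is finite on $[1,k_0]$. By upper semicontinuity and compactness, it is at most some $\log M$ there.

Let $\Omega=E\sqcup B$ with $|E|=|B|=N$, where $N>m/\delta$ is even. Split $E$ into halves $E_1,E_2$ and $B$ into halves $B_1,B_2$. Let $\mu_0$ spread mass $\alpha<1$ uniformly on $E$ and mass $m-\alpha$ uniformly on $B$. We will take $\alpha$ close to $1$. Write

$$1-\gamma=\max_{Q\in U_0}Q(E).$$

If $Q(E)=1$, then $D_1(Q\|\mu_0)\ge-\log\alpha>0$. On the other hand, some probability measure $Q\le\mu_0$ has $Q(E)=\alpha$. Hence $0<\gamma\le1-\alpha$. By symmetry and convexity, the maximum is attained at a measure $Q_0$ that is uniform on $E$ and uniform on $B$.

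Let $U\in\mathcal K_A(\Omega)$ contain $U_0$. Pass to a subsequence of the balls converging to $U$, and use Lemma 2(a) when their masses are bounded. One of the following three cases occurs. In each, the requirement on $\alpha$ will not depend on $U$.

**Case 1: $U=\mathcal U_k(e^\tau P)$ with $k\in[k_-,k_+]$ and $\tau\le\tau_0-\delta$.** The polytope of probability measures $Q\le\mu_0$ lies in $U_0$ and contains $P_0=\mu_0/m$. Write $P_0=\sum_i\lambda_iQ_i$ as a convex combination of its vertices.

Each vertex has at most one coordinate strictly between $0$ and $\mu_0(z)$. Therefore $D_1(Q_i\|\mu_0)\ge-\max_z\mu_0(z)>-\delta$. Since $Q_i\in U$,

$$\tau\ge\sum_i\lambda_iD_1(Q_i\|P)=\sum_i\lambda_iD_1(Q_i\|P_0)+D_1(P_0\|P)>\tau_0-\delta.$$

So this case is impossible.

**Case 2: $U=\mathcal U_k(\mu)$ with $k\le k_-<k_0$ and $|\mu|\le M$.** Suppose, for a contradiction, that $Q_0$ also maximizes $Q(E)$ over $U$. Put $\ell_k(t)=(t^{k-1}-1)/(k-1)$ and $\ell_1=\log$. Then $U=\{F\le0\}$ for the convex function

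$$F(Q)=\sum_zQ(z)\,\ell_k\big(Q(z)/\mu(z)\big).$$

Both $Q_0$ and $\mu$ have full support. Since $U$ is not a singleton, $|\mu|>1$, so $F(\mu/|\mu|)<0$. The Karush-Kuhn-Tucker conditions therefore give $F(Q_0)=0$ and $\nabla F(Q_0)=\lambda\mathbb 1_E+c$, for some $\lambda>0$ and some constant $c$.

We have $\partial_zF(Q)=k\ell_k(Q(z)/\mu(z))+1$. So $Q_0/\mu$ equals a constant $x$ on $E$ and a constant $y<x$ on $B$, and

$$\lambda=ky^{k-1}\ell_k(x/y).$$

Here $y=\gamma/\mu(B)\ge\gamma/M$. Also, $D_1(Q_0\|\mu)\le0$ gives $(1-\gamma)\log x\le\gamma\log(M/\gamma)$. For small $\gamma$ we obtain $x\le2$, and hence $x/y\le2M/\gamma$.

Let $Q'$ spread mass $1-\gamma'$ uniformly on $E$ and mass $\gamma'$ uniformly on $B_1$. We choose $\gamma'$ so that $Q'\in U_0$. If $k_0=\infty$, the choice $\gamma'=\gamma$ works once $\gamma\le(m-1)/2$. If $k_0<\infty$, put

$$c_0=((m-1)/2)^{1-k_0},\qquad \gamma'=\gamma+c_0(2\gamma)^{k_0}.$$

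Since $k_0>1$, we have $\gamma'\le2\gamma$ for small $\gamma$. Membership of $Q_0$ in $U_0$ gives $(1-\gamma)^{k_0}\alpha^{1-k_0}\le1$. Thus

$$\sum_zQ'(z)^{k_0}\mu_0(z)^{1-k_0}\le\Big(\frac{1-\gamma'}{1-\gamma}\Big)^{k_0}+c_0(\gamma')^{k_0}\le1-(\gamma'-\gamma)+c_0(2\gamma)^{k_0}=1,$$

as required.

Each summand of $F$ lies above its tangent at $Q_0$. At $z\in B_2$, where $Q'(z)=0$, the gap is exactly $Q_0(z)y^{k-1}$. Since $Q'\in U_0\subset U$,

$$0\ge F(Q')\ge-\lambda(\gamma'-\gamma)+\tfrac\gamma2\,y^{k-1}.$$

The function $\ell_k(t)$ is nondecreasing in both $k$ and $t$, so

$$\gamma/2\le k_-\,\ell_{k_-}(2M/\gamma)\,(\gamma'-\gamma).$$

The right side is zero if $k_0=\infty$. Otherwise it is $O(\gamma^{1+k_0-k_-})=o(\gamma)$. This is a contradiction once $\alpha$ is close enough to $1$.

**Case 3: $k_0<k_+<\infty$ and $U=\lim_iU_i$, where $U_i=\mathcal U_{k_i}(\mu_i)$ and $k_i\ge k_+$.** The masses may now be unbounded. Fix $k_0<\kappa<\kappa'<k_+$. For small $t>0$, put $s=(\kappa'-1)t^2/2$. Let $Q_\pm$ spread the masses

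$$(1-s)(1\pm t)/2,\qquad(1-s)(1\mp t)/2,\qquad s$$

uniformly on $E_1$, $E_2$ and $B$, respectively. For finite $p$, define

$$\Lambda_p(t)=\Big(\frac{(1+t)^p+(1-t)^p}2\Big)^{1/p}=1+\frac{p-1}2t^2+O(t^4).$$

At the limiting value $\alpha=1$, since $\kappa>1$,

$$\sum_zQ_\pm(z)^\kappa\mu_0(z)^{1-\kappa}=\big((1-s)\Lambda_\kappa(t)\big)^\kappa+s^\kappa(m-1)^{1-\kappa}=1-\frac{\kappa(\kappa'-\kappa)}2t^2+o(t^2).$$

Fix $t$ so small that this sum is less than $1$ and $(1-s)\Lambda_{k_+}(t)>1$. The first inequality persists for $\alpha$ close to $1$. Then $Q_\pm$ are interior points of $\mathcal U_\kappa(\mu_0)\subset U_0\subset U$, relative to the hyperplane of total mass one.

By separation, an interior point of a Hausdorff limit of compact convex sets lies in all but finitely many of them. Hence $Q_\pm\in U_i$ for large $i$.

Let $Q_E$ be the uniform distribution on $E$. Power means increase with their order, so pointwise

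$$Q_E^{k_i}\le\tfrac12\big(Q_+^{k_i}+Q_-^{k_i}\big).$$

For $k_i=\infty$, the corresponding inequality is $Q_E\le\max\{Q_+,Q_-\}$. Either way, $Q_E\in U_i$. Therefore $Q_E\in U$, and $\max_{Q\in U}Q(E)=1>1-\gamma$.

Choosing $\alpha$ to meet the requirements of Cases 2 and 3 completes the proof. □

### A.5 Proof of Lemma 10

Take $\Omega$, $E$ and $U_0$ from Lemma 9, and put $P_0=e^{-\tau_0}\mu_0$. Write $\sigma_U(g)=\max_{Q\in U}\mathbb E_Qg$. Start with $f=\mathbb 1_E-\sigma_{U_0}(\mathbb 1_E)$, so that $\sigma_{U_0}(f)=0$.

For each $U\in\mathcal K_A(\Omega)$, there is a function $g$ with $\sigma_{U_0}(g)=0$ and $\sigma_U(g)<\sigma_U(f)$. If $U\supset U_0$, Lemma 9 shows that $g=0$ works. Otherwise, separation gives $g$ with $\sigma_U(g)<\sigma_{U_0}(g)$. Subtract the constant $\sigma_{U_0}(g)$ and multiply by a large positive number.

The maps $U\mapsto\sigma_U(g)$ are continuous and $\mathcal K_A(\Omega)$ is compact. So there are a finite family $\mathcal G\ni0$ and a number $\vartheta\in(0,1/3]$ such that $\sigma_{U_0}=0$ on $\mathcal G$ and

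$$\sigma_U(f)\ge\min_{g\in\mathcal G}\sigma_U(g)+4\vartheta\qquad\text{for all }U\in\mathcal K_A(\Omega). \tag{8}$$

Let $C\ge1$ bound $|g|$ for all $g\in\mathcal G$. Extend the functions by $g(*)=0$ and $f(*)=2C/\vartheta$. We claim that, for $(k,\tau)\in A$ and any $P$ on $\Omega\cup\{*\}$,

$$R_{k,\tau}(P,f)\ge\min_{g\in\mathcal G}R_{k,\tau}(P,g)+3\vartheta. \tag{9}$$

If some $Q$ in the ball around $P$ has $Q(*)\ge\vartheta/C$, the left side is at least $2-1=1$, and $g=0$ suffices. Otherwise, let $\pi$ fix $\Omega$ and send $*$ to a point of $\Omega$. By (2),

$$R_{k,\tau}(P,g)\le R_{k,\tau}(\pi_\#P,g)+\vartheta,\qquad R_{k,\tau}(P,f)\ge R_{k,\tau}(\pi_\#P,f).$$

Then (8) gives (9).

Now replace $f$ by $f-\vartheta$. The margin in (9) becomes $2\vartheta$, and (b) holds at $(k_0,\tau_0)$. By Lemma 2, it holds on a neighborhood $W$. Finally, divide all the functions by $2C/\vartheta$ and set $\theta=\vartheta^2/(2C)$. □

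### A.6 Proof of Proposition 12

Write $R=R_{k,\tau}$. A sample meets finitely many components and blocks. Hypotheses indexed by the components it meets have finitely many restrictions to it. All other hypotheses are at least $1/2$ on the sample, and the constant $1/2$ belongs to $\mathcal H$. Hence a robust ERM exists.

**Lower bound.** Choose a power of two $l\in[4n,8n)$. Draw $S$ uniformly among the $l$-subsets of $I_l$, and sample from $P_S=P_{0,j}\times\mathrm{Unif}(S)$. Let $r=R(P_{0,j},f_j)$, attained at $Q$. Lemma 10(b) gives $r<0$. Put $\Delta=b_j\theta_jl^{-a_j}$. Then

$$R(P_S,h_{j,l,S})=\tfrac12+b_jr-\Delta.$$

The measure $Q\times\mathrm{Unif}(S)$ lies in the ball around $P_S$, so

$$R(P_S,h_{j,l,S'})\ge\tfrac12+b_jr-\Delta\,|S\cap S'|/l.$$

Every other hypothesis has risk at least $\frac12+b_jr$, by Lemma 10(a), Lemma 10(b) and disjointness of the blocks.

Let $\hat S=S'$ if the learner returns $h_{j,l,S'}$, and let $\hat S=\emptyset$ otherwise. Given the sample, $S$ is uniform among the $l$-subsets that contain the observed indices. Each unobserved index therefore lies in $S$ with probability at most $1/2$. Thus $\mathbb E|S\cap\hat S|\le n+l/2\le3l/4$. The excess risk, averaged over $S$, is at least $\Delta/4$. This proves (a).

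**Reduction of the upper bounds.** Suppose $j\notin J$. By Lemma 10(c) and (2), under any distribution, each hard hypothesis with index $j$ is worse than some easy hypothesis by at least $b_j\theta_j$. Let $\mathcal H'$ consist of the easy hypotheses and the hard ones with index in $J$. Every robust ERM lies in $\mathcal H'$, and $\mathcal H'$ has the same optimal risk as $\mathcal H$. The excess risk is therefore at most

$$2\sup_{h\in\mathcal H'}|R(P,h)-R(P_n,h)|. \tag{10}$$

If $J=\emptyset$, all but finitely many members of $\mathcal H'$ are within any given $\varepsilon$ of the constant $1/2$. Lemma 2(c) then shows that the expectation of (10) tends to zero uniformly in $P$. This includes $k=1$.

**A Hellinger estimate.** From now on, let $k>1$ and $p=k_*$. Constants $C$ depend only on $(k,\tau)$. Put $H^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. For bounded $Y\ge0$ with oscillation $w=\sup Y-\inf Y$, we claim that

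$$\big|\|Y\|_{L^p(P)}-\|Y\|_{L^p(P')}\big|\le C\,w\,H(P,P')^{2/q}. \tag{11}$$

Call the two norms $x$ and $x'$. Suppose first that $\inf Y\le w$, so that $Y\le2w$. The triangle inequality in $\ell^2$ gives $|x^{p/2}-x'^{p/2}|\le(2w)^{p/2}H$. For $p\ge2$, this implies $|x-x'|\le2wH^{2/p}$. For $p<2$, the mean value theorem gives $|x-x'|\le4wH$.

Suppose instead that $y=\inf Y>w$. Then

$$py^{p-1}|x-x'|\le|x^p-x'^p|\le p(2y)^{p-1}w\,\mathrm{TV}(P,P').$$

Since $\mathrm{TV}\le\min\{1,H\}\le H^{2/q}$, this proves (11).

By (3), a difference of risks is at most $e^{\tau/p}$ times the supremum over $\eta$ of the corresponding difference of $L^p$ norms of $Y=(h-\eta)_+$. We also use that $\mathbb EH^2(P,P_n)\le d/n$ on a space of $d$ points, which follows from $H^2\le\chi^2$.

**Easy hypotheses.** Let $d_j=|\Omega_j|+1$, and let $H_j$ be the Hellinger distance between the laws of $\pi_j$ under $P$ and $P_n$. By (11), the deviation $|R(P,h)-R(P_n,h)|$ is at most $Cb_jH_j^{2/q}$, simultaneously for all easy hypotheses with index $j$ and for $\frac12+b_jf_j\circ\pi_j$. This bound has expectation at most $Cb_jd_jn^{-1/q}$. Since $\sum_jb_jd_j\le1$, part (b) follows.

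**Hard hypotheses.** Fix $j\in J$. If $l>n$, then $h_{j,l,S}$ is within $b_jn^{-a}$ of $\frac12+b_jf_j\circ\pi_j$. All these hypotheses therefore have deviation at most $Cb_j(H_j^{2/q}+n^{-a})$.

For $l\le n$, put $\nu_\omega=P_n(\pi_j=\omega)$ and introduce

$$P'=\sum_{\omega:\,\nu_\omega>0}\nu_\omega\,P(\cdot\mid\pi_j=\omega).$$

Since $H(P,P')=H_j$, replacing $P$ by $P'$ changes the risk by at most $Cb_jH_j^{2/q}$.

On each fiber of $\pi_j$, the function $Y=(h_{j,l,S}-\eta)_+$ has oscillation at most $b_jl^{-a}$. On that fiber, it depends only on the variable that records the integer coordinate if it lies in $I_l$ and equals $0$ otherwise. This variable takes at most $3l$ values. Let $H_{\omega,l}$ be the Hellinger distance between its conditional laws under $P$ and $P_n$, given $\pi_j=\omega$. Minkowski's inequality, (11) and $p\le q$ give

$$\big|\|Y\|_{L^p(P')}-\|Y\|_{L^p(P_n)}\big|\le Cb_jl^{-a}\Big(\sum_\omega\nu_\omega H_{\omega,l}^{2p/q}\Big)^{1/p}\le Cb_jl^{-a}\Big(\sum_\omega\nu_\omega H_{\omega,l}^2\Big)^{1/q}.$$

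The last bound does not depend on $S$ or $\eta$. Given the values of $\pi_j$ on the sample, $H_{\omega,l}^2$ has mean at most $3l/(n\nu_\omega)$. By Jensen's inequality, the bound has expectation at most

$$Cb_jd_j\,l^{-a}(l/n)^{1/q}\le Cb_jd_j\,n^{-a},$$

where we used $a\le1/q$ and $l\le n$. There are at most $1+\log_2n$ such values of $l$. Summing over $l$ and $j$ in (10) proves (c). □
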